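\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Asymptotically Optimal Sampling for Selecting Top-$m$ Alternatives:\\
A Counterexample and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sequential allocation of simulation replications when the goal is to find the $m$ best of $k$ normal alternatives. The main theorem of Zhang, Peng, Zhang and Zhou (2021) asserts that the sampling ratios of their look-ahead policy, AOAm, converge to the ratios with the best large deviations rate. We show that this theorem is false as stated. For three alternatives with means $0.1$, $0.05$, $0$ and unit variances, its hypothesis holds and its conclusion has probability zero. We then give a short proof of a corrected theorem. The corrected policy finds the same hardest pair of alternatives as AOAm, but divides the replication between the two in proportion to their posterior variances. Its sampling ratios converge almost surely to the optimal ones for all $m$ and $k$, with no uniqueness hypothesis. The proof consists of one identity and the expansion of a square. We also give short proofs that AOAm is consistent and that the optimal ratios satisfy the stated optimality conditions.

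\medskip
\noindent\emph{Key words:} ranking and selection, subset selection, sequential sampling, asymptotic optimality, counterexample
\end{abstract}

\section{Introduction}

When stochastic systems can be compared only by Monte Carlo simulation, a limited number of replications has to be shared among them. We consider the problem of identifying the $m$ alternatives with the largest means among $k$ alternatives, where $1\le m<k$. The case $m=1$ is the classical ranking and selection problem. For that case, \citet{GJ} determined the fixed sampling ratios under which the probability of false selection (PFS) decays at the fastest exponential rate. These ratios depend on the unknown means, and a sequential policy is called \emph{asymptotically optimal} if its sampling ratios converge to them almost surely. The term concerns the ratios only; it does not bound the PFS of the sequential policy itself \citep{LW}.

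For top-$m$ selection, \citet{CHFL} and \citet{GC} obtain allocation rules from static approximations. \citet{ZPZZ} derive optimality conditions for the ratios and propose the policy AOAm, which reduces to the policy AOAP of \citet{PCCF} when $m=1$. Their main result, Theorem~4, asserts that AOAm is asymptotically optimal whenever the optimality conditions have a unique solution. (Statements and numbers from that paper refer to its arXiv version.) \citet{YQWY} later showed that the optimal ratios are unique, and that for $m>1$ the conditions need not determine them.

Asymptotic optimality has been proved for other policies in several ways. \citet{GK} solve the estimated static problem at every step, and use forced exploration and the continuity of its solution. \citet{CR19,CR23} treat $m=1$ and show that each optimality condition holds in the limit. General methods rely on no-regret learning \citep{DKM}, on a nonsmooth Frank--Wolfe method \citep{WTP}, or on a Lyapunov analysis of continuous-time primal--dual dynamics \citep{LQY}. The closest work to ours is the information-directed selection rule of \citet{YQWY} and \citet{QY}, which chooses between the two candidates of a top-two algorithm \citep{Russo}. They formulate the rule for general $m$, while their optimality theorems cover the normal case with $m=1$ and some related problems. See \citet{WY} for a recent extension of the rule.

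We do not give a simpler proof of Theorem~4 of \citet{ZPZZ} as it is stated, because that statement is false. We disprove it, and we prove its conclusion after changing the way in which the policy chooses within the hardest pair. The contributions are the following.
\begin{itemize}
\item We show that AOAm misses the optimal ratios with probability one under an explicit condition. For $m=1$ and $k\ge3$, every configuration meets the condition once its means are scaled down sufficiently.
\item We prove that the corrected policy is asymptotically optimal for every configuration with distinct means. The proof uses no multipliers, optimality conditions, subsequences, forced exploration or continuous-time limit. The policy is information-directed selection combined with the cumulative tracking of \citet{GK}, and we claim only the proof as new.
\item We give short proofs of Theorems~1 and~3 of \citet{ZPZZ}, on consistency and on the optimality conditions. Both theorems are true as stated.
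\end{itemize}

Section~\ref{sec:form} sets up the model and Section~\ref{sec:pol} defines the two policies. Section~\ref{sec:opt} contains the results on sampling ratios, Section~\ref{sec:ex} gives an explicit counterexample, and Section~\ref{sec:con} concludes. The supplement contains the algorithm and the proofs.

\section{Problem Formulation}\label{sec:form}

\subsection{Normal Sampling Distributions}

Alternative $a\in\{1,\dots,k\}$ produces replications $X_{a,1},X_{a,2},\ldots$ with law $N(\mu_a,\sigma_a^2)$, and all replications are independent. The variances are known and positive. The means are unknown and distinct, and probabilities are computed with the means held fixed. For the analysis we label the alternatives so that $\mu_1>\dots>\mu_k$. The target set is then $\mathcal F^m=\{1,\dots,m\}$, and the pairs that must be ordered correctly form the set
\[
\cP=\{(i,j):1\le i\le m<j\le k\}.
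\]
For $e=(i,j)$ we put $\Delta_e=\mu_i-\mu_j$, and we write $a\in e$ if $a\in\{i,j\}$.

Every alternative first receives $n_0\ge1$ replications. For $t\ge kn_0$, a policy chooses the alternative $A_{t+1}$ that receives replication $t+1$, using the first $t$ replications and possibly independent randomization. Let $n_a(t)$ be the number of the first $t$ replications given to $a$. The vector of sampling ratios is $r(t)=n(t)/t$. We omit $t$ when it is clear.

\subsection{Bayesian Framework}

Give the means independent normal priors with means $\mu_a^{(0)}$ and variances $\sigma_a^2/\kappa_a$, where $\kappa_a=0$ stands for the uninformative prior. The posterior mean and variance are
\[
\mu_a^{(t)}=\frac{\kappa_a\mu_a^{(0)}+\sum_{n\le n_a(t)}X_{a,n}}{\kappa_a+n_a(t)},
\qquad
v_a(t)=\frac{\sigma_a^2}{\kappa_a+n_a(t)}.
\]
By the strong law of large numbers, almost surely,
\begin{equation}\label{eq:lln}
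n_a(t)\to\infty\quad\Longrightarrow\quad \mu_a^{(t)}\to\mu_a\ \text{ and }\ n_a(t)v_a(t)\to\sigma_a^2 .
\end{equation}
The selected set $\widehat{\mathcal F}^m_t$ consists of the $m$ alternatives with the largest posterior means. Let $\cP_t$ be the set of pairs $(i,j)$ with $i\in\widehat{\mathcal F}^m_t$ and $j\notin\widehat{\mathcal F}^m_t$. For any pair $e=(i,j)$ of distinct alternatives, put
\[
v_e(t)=v_i(t)+v_j(t),\qquad d_e(t)=\frac{\mu_i^{(t)}-\mu_j^{(t)}}{\sqrt{v_e(t)}}.
\]
The \emph{hardest pair} $e_t$ is a minimizer of $d_e(t)$ over $\cP_t$.

\section{Dynamic Allocation Policies}\label{sec:pol}

Let $d_e^a(t)$ be the value of $d_e(t)$ when $n_a$ is increased by one in $v_a$ and the posterior means are left unchanged. AOAm is the rule
\begin{equation}\label{eq:aoam}
A_{t+1}\in\argmax_a V_t(a),\qquad V_t(a)=\min_{e\in\cP_t}d_e^a(t),
\end{equation}
with any nonanticipating way of breaking ties. Equations (7)--(9) of \citet{ZPZZ} maximize $V_t(a)^2$, which is equivalent. One more replication divides $v_a$ by at most $1+1/n_a$. Hence, for $e\in\cP_t$,
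\begin{equation}\label{eq:gain}
d_e\le d_e^a\le\Bigl(1+\frac1{2n_a}\Bigr)d_e ,
\end{equation}
and the first inequality is strict exactly when $a\in e$ and $d_e>0$.

The next lemma is needed only for AOAm. In it, a vector of counts may have infinite entries. An alternative with an infinite count has its true mean as posterior mean, and posterior variance zero.

\begin{lemma}\label{lem:ties}
Almost surely, the following hold for every vector of counts. The posterior means are distinct. Among the pairs of a selected and an unselected alternative, those having a member with a finite count have distinct values of $d_e$. In particular, $e_t$ is unique and AOAm always samples one of its members.
\end{lemma}

The corrected policy, which we call \emph{variance splitting} (VS), uses the same pair $e_t=(i,j)$. It divides one unit of credit between $i$ and $j$ in the shares
\begin{equation}\label{eq:shares}
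p_i(t)=\frac{v_i}{v_i+v_j},\qquad p_j(t)=\frac{v_j}{v_i+v_j},\qquad p_a(t)=0\quad(a\notin e_t).
\end{equation}
It then samples an alternative whose count lags furthest behind its accumulated credit:
\begin{equation}\label{eq:vs}
W_a(kn_0)=n_0,\qquad W_a(t+1)=W_a(t)+p_a(t),\qquad A_{t+1}\in\argmax_a\{W_a(t+1)-n_a(t)\}.
\end{equation}
For the uninformative prior, the shares \eqref{eq:shares} are the selection probabilities of \citet{YQWY} and \citet{QY}.

The differences compared in \eqref{eq:vs} sum to one, so the largest is positive. By induction, $W_a(t)-n_a(t)>-1$ for all $a$ and $t$. Since $\sum_aW_a(t)=t=\sum_an_a(t)$, it follows that
\begin{equation}\label{eq:track}
|W_a(t)-n_a(t)|<k .
\end{equation}

\begin{theorem}\label{thm:cons}
Under either VS or AOAm, almost surely every alternative is sampled infinitely often, and $\widehat{\mathcal F}^m_t=\mathcal F^m$ for all large $t$.
\end{theorem}

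\section{Asymptotic Optimality}\label{sec:opt}

\subsection{Asymptotically Optimal Sampling Ratios}

For $y\in[0,\infty)^k$ and $e=(i,j)\in\cP$, define
\[
Q_e(y)=\frac{\Delta_e^2}{\sigma_i^2/y_i+\sigma_j^2/y_j},\qquad Q(y)=\min_{e\in\cP}Q_e(y),
\]
with $Q_e(y)=0$ if $y_iy_j=0$. Suppose that $T$ replications are allocated in fixed positive ratios $r$, and ignore rounding. The sample means order the pair $e$ wrongly with probability $\Phi(-\sqrt{TQ_e(r)})$, where $\Phi$ is the standard normal distribution function. The PFS lies between the maximum and the sum of these probabilities, so its exponential rate is $Q(r)/2$.

The continuous function $Q$ attains a maximum $z^*>0$ over probability vectors. We call a maximizer $r^*$ \emph{optimal}; its entries are positive. A pair $e$ is \emph{binding} if $Q_e(r^*)=z^*$. Since $Q$ is homogeneous of degree one,
\begin{equation}\label{eq:hom}
Q(y)\le z^*\sum_ay_a\qquad\text{for all }y\in[0,\infty)^k .
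\end{equation}

\begin{theorem}\label{thm:ratios}
Every optimal vector satisfies the conditions
\begin{gather}
\min_{e\in\cP:\,a\in e}Q_e(r)\ \text{ has the same value for all }a,\label{eq:c1}\\
\sum_{i\le m}\frac{r_i^2}{\sigma_i^2}=\sum_{j>m}\frac{r_j^2}{\sigma_j^2}.\label{eq:c2}
\end{gather}
If $m=1$, exactly one positive probability vector satisfies \eqref{eq:c1} and \eqref{eq:c2}.
\end{theorem}

The first assertion is Theorem~3 of \citet{ZPZZ}; the conditions also appear in \citet{GC} and, for $m=1$, in \citet{GJ}. The second assertion is known as well, and we prove it to keep the counterexample self-contained.

\subsection{Failure of Asymptotic Optimality for AOAm}

In our notation, the statement in question reads as follows.

\begin{claim}[Theorem 4 of Zhang et al.\ 2021]
If \eqref{eq:c1} and \eqref{eq:c2} have a unique solution $r^*$ among positive probability vectors, then under AOAm, $r(t)\to r^*$ almost surely.
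\end{claim}

The obstruction is this. Unless a second pair is nearly tied with the hardest pair, AOAm samples the member of the hardest pair whose variance would fall more. Near $r^*$, that is never the alternative with the largest value of $r_a^*/\sigma_a$. This alternative is therefore sampled only at near-ties, and simulation noise can make near-ties too rare to supply its share.

To state the result, let $k\ge3$ and put
\[
K=\binom{m(k-m)}{2},\qquad
\gamma=\min_{\substack{e,f\in\cP,\ e\ne f\\ a\in e\cup f}}\ \sigma_a\left|\frac{\one\{a\in e\}}{\Delta_e}-\frac{\one\{a\in f\}}{\Delta_f}\right| .
\]
Two pairs with a common member have different gaps, so $\gamma>0$.

\begin{theorem}\label{thm:fail}
Let $k\ge3$ and let $r^*$ be optimal. Suppose that a single alternative $h$ maximizes $r^*_a/\sigma_a$, and that
\begin{equation}\label{eq:crit}
\gamma\,(r_h^*)^2>K .
\end{equation}
Then under AOAm, $\Pr\{r(t)\to r^*\}=0$. This holds for all prior parameters, all $n_0$, and every way of breaking ties.
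\end{theorem}

\begin{corollary}\label{cor:false}
Let $m=1$ and $k\ge3$, and fix any variances and any distinct means $\mu_a$. For all sufficiently small $\delta>0$, the configuration with means $\delta\mu_a$ satisfies the hypothesis of the Claim and violates its conclusion.
\end{corollary}

\begin{proof}
The hypothesis holds by Theorem~\ref{thm:ratios}. By \eqref{eq:c2}, $h=1$ is the only maximizer of $r_a^*/\sigma_a$. Multiplying the means by $\delta$ leaves $r^*$ unchanged and divides $\gamma$ by $\delta$, so \eqref{eq:crit} holds for small $\delta$.
\end{proof}

\begin{remark}
Two steps in the original proof of the Claim are not justified. First, it replaces the posterior means by the true means, although their one-step fluctuations move $d_e$ by the same order, $t^{-1/2}$, as the gains that AOAm compares. Second, to obtain \eqref{eq:c2} it assumes that AOAm follows the sign of a total derivative along the solutions of \eqref{eq:c1}. Rule \eqref{eq:aoam} changes one count at a time and does not evaluate that derivative. Because Corollary~\ref{cor:false} has $m=1$, it also contradicts the corresponding assertion about AOAP in \citet{PCCF}.
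\end{remark}

\begin{remark}\label{rem:plug}
The Claim is made in the known-variance model, but the pseudocode of \citet{ZPZZ} substitutes sample variances. This does not rescue it. With sample variances, the uninformative prior and $n_0\ge2$, Theorem~\ref{thm:fail} holds with $4K$ in place of $K$. The proof is in the supplement.
\end{remark}

\subsection{Asymptotic Optimality of VS}

\begin{theorem}\label{thm:main}
For all $1\le m<k$, all distinct means and all positive variances, the optimal vector $r^*$ is unique, and under VS
\[
\lim_{t\to\infty}r(t)=r^*\qquad\text{almost surely.}
\]
In particular, the limit is positive and satisfies \eqref{eq:c1} and \eqref{eq:c2}, whether or not these equations have other solutions.
\end{theorem}

The idea is easiest to see when $v_a=\sigma_a^2/n_a$. The shares \eqref{eq:shares} of a pair $e$ then satisfy the identity
\[
\sum_ap_a\frac{n_a}{r_a^*}=\frac{Q_e(n)}{Q_e(r^*)} .
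\]
For the pair that minimizes $Q_e(n)$, the numerator is at most $z^*t$ and the denominator is at least $z^*$. So the average of $n_a/r_a^*$ under the shares is at most $t$. This is exactly the inequality that controls the cross term in the chi-square distance from $n(t)$ to $tr^*$. Using a squared distance in this way is familiar from \citet{Blackwell}; we have not seen the identity used for it before. The uniqueness of $r^*$, first proved by \citet{YQWY}, comes out as a by-product.

\begin{remark}
The theorem also holds for the randomized rule that draws $A_{t+1}$ from $p(t)$, which is information-directed selection applied to the hardest pair. The proofs use \eqref{eq:track} only through two consequences: $W_a-n_a=o(t)$, and $W_a$ is bounded if $n_a$ is. For the randomized rule both follow from L\'evy's extension of the Borel--Cantelli lemmas \citep[Theorem~12.15]{Williams}. Applied to the events $\{A_{t+1}=a\}$, it says that almost surely $n_a$ is bounded if $W_a$ is bounded, and $n_a/W_a\to1$ otherwise.
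\end{remark}

\section{Numerical Example}\label{sec:ex}

The following example can be checked by hand. Take
\[
k=3,\qquad m=1,\qquad \mu=(0.1,\ 0.05,\ 0),\qquad \sigma_1=\sigma_2=\sigma_3=1 .
\]
The hypothesis of the Claim holds by Theorem~\ref{thm:ratios}. We have $K=1$ and $h=1$. The reciprocals of the two gaps are $20$ and $10$, so $\gamma=\min\{20-10,\,20,\,10\}=10$. By \eqref{eq:c2},
\[
(r_1^*)^2=(r_2^*)^2+(r_3^*)^2\ge\tfrac12(1-r_1^*)^2 .
\]
Hence $r_1^*\ge\sqrt2-1$ and $(r_1^*)^2>1/6$, so \eqref{eq:crit} holds. The sampling ratios converge to $r^*$ with probability zero under AOAm and with probability one under VS.

The same calculation covers all triples of distinct means with $\gamma>6$. They form a nonempty open set, so the Claim also fails when the means are drawn from a normal prior. For the version with sample variances, take $\mu=(0.04,\,0.02,\,0)$. Then $\gamma=25$ and $\gamma(r_1^*)^2>4$.

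\section{Conclusions}\label{sec:con}

AOAm is consistent, but its sampling ratios need not converge to the optimal ones, even for three alternatives. Its choice of the hardest pair is sound, and the fault lies in the greedy choice within that pair. Dividing each replication in proportion to the posterior variances gives asymptotic optimality for every top-$m$ problem with distinct normal means, by an elementary argument. We have not determined the limiting behavior of AOAm itself, and our results do not bear on its reported performance at finite budgets.

\section*{Supplement}

\subsection*{A.1. Algorithm}

Given $k$, $m$, $n_0$ and a budget $T$, VS runs as follows.
\begin{enumerate}
\item Take $n_0$ replications of each alternative, and set $W_a=n_0$ for all $a$.
\item While fewer than $T$ replications have been taken:
\begin{enumerate}
\item update the posterior means and variances, and find the hardest pair $(i,j)$;
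\item add $v_i/(v_i+v_j)$ to $W_i$ and $v_j/(v_i+v_j)$ to $W_j$;
\item take one replication of an alternative that maximizes $W_a-n_a$.
\end{enumerate}
\item Return the $m$ alternatives with the largest posterior means.
\end{enumerate}

\subsection*{A.2. Theoretical Supplements}

We discard the null set on which \eqref{eq:lln} fails and, for AOAm, the null set in Lemma~\ref{lem:ties}. The convergence in Theorem~\ref{thm:main} depends only on \eqref{eq:lln}, \eqref{eq:track}, \eqref{eq:hom} and the VS part of Theorem~\ref{thm:cons}.

\subsubsection*{Proof of Lemma~\ref{lem:ties}}

There are countably many vectors of counts, so we may fix one. The posterior means with finite counts are independent nondegenerate normal variables, and the others are distinct constants. Hence all are distinct almost surely.

Let $e\ne f$ be two pairs, each having a member with a finite count. If some alternative with a finite count belongs to exactly one of them, then $d_e-d_f$ is a nondegenerate normal variable, and so is almost surely nonzero. Otherwise, if both pairs join a selected to an unselected alternative, they share one member, in the same position, and their other members have infinite counts. Then $d_e$ and $d_f$ have equal denominators and different numerators.

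In particular, $e_t$ is unique and $d_{e_t}>0$. By \eqref{eq:gain}, $V_t(a)>d_{e_t}$ for $a\in e_t$, while $V_t(a)=d_{e_t}$ for $a\notin e_t$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:cons}}

As in \citet{PCCF} and \citet{ZPZZ}, suppose that the set $F$ of alternatives sampled finitely often is nonempty. By \eqref{eq:lln}, $d_e(t)$ has a finite limit if $e$ meets $F$, and $|d_e(t)|\to\infty$ otherwise. The set $\cP_t$ always contains a pair that meets $F$, and $d_e\ge0$ on $\cP_t$. Hence $e_t$ meets $F$ for all large $t$.

\emph{VS.} The variances $v_a$ with $a\in F$ are eventually positive constants, and all variances are bounded. So $\sum_{a\in F}p_a(t)$ is eventually bounded away from zero, and $\sum_{a\in F}W_a(t)\to\infty$. This contradicts \eqref{eq:track}.

\emph{AOAm.} Apply Lemma~\ref{lem:ties} to the limiting counts. It shows that $\cP_t$ is eventually constant, and that the smallest limit $d>0$ of the values $d_e(t)$ on this set belongs to a single pair $e$. Choose $a\in e\cap F$. One more replication would lower $v_a$ by a fixed amount, so $\liminf V_t(a)>d$. For $b\notin F$, \eqref{eq:gain} gives $V_t(b)\to d$. So eventually no alternative outside $F$ is sampled, which is absurd.

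Thus $F$ is empty under both policies, and \eqref{eq:lln} gives $\widehat{\mathcal F}_t^m=\mathcal F^m$ for large $t$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:ratios}}

By \eqref{eq:hom}, every $y$ with $Q(y)=z^*$ has $\sum_ay_a\ge1$. If some alternative $a$ belonged to no binding pair, we could lower $r_a^*$ slightly without changing $Q$, which is impossible. This proves \eqref{eq:c1}.

For $u$ near zero, define $y(u)$ by
\[
\frac{\sigma_i^2}{y_i(u)}=\frac{\sigma_i^2}{r_i^*}-u\quad(i\le m),\qquad
\frac{\sigma_j^2}{y_j(u)}=\frac{\sigma_j^2}{r_j^*}+u\quad(j>m).
\]
No $Q_e(y(u))$ depends on $u$, so $\sum_ay_a(u)$ has a minimum at $u=0$. Its derivative there is $\sum_{i\le m}(r_i^*/\sigma_i)^2-\sum_{j>m}(r_j^*/\sigma_j)^2$. This proves \eqref{eq:c2}.

Now let $m=1$. Rescale a positive solution of \eqref{eq:c1} and \eqref{eq:c2} to a vector $y$ with $Q_{1j}(y)=1$ for all $j>1$, and put $x=\sigma_1^2/y_1$. Then $\sigma_j^2/y_j=\Delta_{1j}^2-x$, and \eqref{eq:c2} becomes
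\[
\frac{\sigma_1^2}{x^2}=\sum_{j>1}\frac{\sigma_j^2}{(\Delta_{1j}^2-x)^2},\qquad 0<x<\Delta_{12}^2 .
\]
The left side is strictly decreasing in $x$ and the right side is increasing. So $x$ is determined, and with it $y$ and the normalized solution. \qed

\subsubsection*{Proof of Theorem~\ref{thm:fail}}

Let $E$ be the event $\{r(t)\to r^*\}$, and put $\varepsilon_t=\sqrt{z^*/t}$. On $E$ we have $\cP_t=\cP$ for large $t$, and $d_e(t)^2/t\to Q_e(r^*)$ for each $e\in\cP$. In particular, $d_{e_t}(t)\sim t\varepsilon_t$.

\medskip\noindent\emph{Step 1: on $E$, alternative $h$ is eventually sampled only at near-ties.}
Let $t$ be large and $A_{t+1}=h$. By Lemma~\ref{lem:ties}, the pair $e=e_t$ consists of $h$ and some other alternative $\ell$. One more replication of $a$ lowers $v_a$ by $(1+o(1))(\sigma_a/r_a^*)^2t^{-2}$, and this amount is larger for $\ell$ than for $h$. Hence
\[
d_e^\ell>d_e^h\ge V_t(h)\ge V_t(\ell).
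\]
The minimum that defines $V_t(\ell)$ is therefore attained at a pair $f\ne e$. By \eqref{eq:gain},
\[
d_e\le d_f\le d_f^\ell=V_t(\ell)\le d_e^h\le d_e+\frac{d_e}{2n_h},
\]
and $d_e/(2n_h)\sim\varepsilon_t/(2r_h^*)$. So for large $t$ the pairs $e$ and $f$ are both binding, $h\in e$, and
\begin{equation}\label{eq:near}
|d_e(t)-d_f(t)|\le\varepsilon_t/r_h^* .
\end{equation}

\medskip\noindent\emph{Step 2: a new replication rarely produces a near-tie.}
Fix binding pairs $e\ne f$ and put $D(s)=d_e(s)-d_f(s)$. Condition on the history before replication $s$ and on the choice $A_s=a$. The posterior variances at time $s$ are then known, and $D(s)$ is an affine function of the new replication. So $D(s)$ is conditionally normal, with standard deviation
\[
\tau_s=\frac{\sigma_a}{\kappa_a+n_a(s)}\left|\frac{\one\{a\in e\}}{\sqrt{v_e(s)}}-\frac{\one\{a\in f\}}{\sqrt{v_f(s)}}\right| .
\]
Call $s$ a \emph{hit} for $\{e,f\}$ if $\tau_s\ge\gamma\varepsilon_s$ and $|D(s)|\le\varepsilon_s/r_h^*$. This definition does not refer to $E$. A normal density with standard deviation $\tau$ is at most $1/(\sqrt{2\pi}\,\tau)$, so the conditional probability of a hit is at most
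\[
\frac{2\varepsilon_s/r_h^*}{\sqrt{2\pi}\,\gamma\varepsilon_s}\le\frac1{\gamma r_h^*}.
\]
Averages of bounded martingale differences tend to zero almost surely. Hence, almost surely, the number of hits up to time $t$ is at most $t/(\gamma r_h^*)+o(t)$.

On $E$ we have $v_e(s)^{-1/2}\sim s\varepsilon_s/\Delta_e$ because $e$ is binding, and likewise for $f$. So $\tau_s\ge(\gamma-o(1))\varepsilon_s/r_a^*$ whenever $A_s=a\in e\cup f$. Since $r_a^*<1$, the requirement $\tau_s\ge\gamma\varepsilon_s$ holds on $E$ for all large $s$ with $A_s\in e\cup f$.

\medskip\noindent\emph{Step 3: counting.}
On $E$, take a large $t$ with $A_{t+1}=h$, and let $e,f$ be as in Step~1. Let $s\le t$ be the last step at which a member of $e\cup f$ was sampled. Then $s$ is large too, because $h$ is sampled infinitely often. We have $D(s)=D(t)$ and $\varepsilon_t\le\varepsilon_s$, so \eqref{eq:near} shows that $s$ is a hit for $\{e,f\}$.

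The data $(\{e,f\},s)$ determine $t$, because $t+1$ is the first step after $s$ at which a member of $e\cup f$ is sampled. There are at most $K$ choices of $\{e,f\}$. By Step~2, almost surely on $E$,
\[
r_h^*=\lim_{t\to\infty}\frac{n_h(t)}t\le\frac K{\gamma r_h^*}.
\]
This contradicts \eqref{eq:crit}, so $\Pr(E)=0$. \qed

\subsubsection*{Proof of Remark~\ref{rem:plug}}

Now $v_a=S_a^2/n_a$, where $S_a^2$ is the sample variance, and the look-ahead variance is $S_a^2/(n_a+1)$. Statements \eqref{eq:lln} and \eqref{eq:gain} still hold. For fixed finite counts the sample means are independent of the sample variances, so Lemma~\ref{lem:ties} still holds for finite counts. Steps~1 and~3 are therefore unchanged.

In Step~2, let $A_s=a\in e\cup f$ and $n=n_a(s)$. Write the new replication as $X=\mu_a+\sigma_a\xi$, and regard $D(s)$ as a function of the standard normal variable $\xi$. The variance update is
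\[
v_a(s)=\Bigl(1-\frac2n\Bigr)v_a(s-1)+\frac{(X-\mu_a^{(s-1)})^2}{n^2}.
\]
The following estimates hold on $E$, uniformly for $|\xi|\le\gamma/2$. As before, the dependence through the mean contributes a term of modulus at least $(\gamma-o(1))\varepsilon_s/r_a^*$ to $\partial D/\partial\xi$. If $a\in e$, the dependence through $v_a$ contributes
\[
-\frac{d_e}{v_e}\cdot\frac{\sigma_a(X-\mu_a^{(s-1)})}{n^2}
\]
to $\partial d_e/\partial\xi$. Since $v_e\ge v_a\sim\sigma_a^2/n$, this term has modulus at most $(\gamma/2+o(1))\varepsilon_s/r_a^*$. The corresponding term for $f$, if present, has the same sign and the same bound, so the bound also applies to their difference. Hence, for large $s$,
\[
|\partial D/\partial\xi|\ge\gamma\varepsilon_s/2\qquad\text{for all }|\xi|\le\gamma/2 .
\]
Whether this condition holds is known before $X$ is drawn. Use it in place of $\tau_s\ge\gamma\varepsilon_s$ in the definition of a hit. The conditional probability of a hit is then at most
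\[
\frac{4}{\sqrt{2\pi}\,\gamma r_h^*}+\Pr\{|\xi|>\gamma/2\}\le\frac2{\gamma r_h^*}+\frac2\gamma\le\frac4{\gamma r_h^*},
\]
and Step~3 gives $\gamma(r_h^*)^2\le4K$ unless $\Pr(E)=0$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

Let $r^*$ be any optimal vector. By Theorem~\ref{thm:cons} and \eqref{eq:lln}, we have $\cP_t=\cP$ for large $t$, $v_a\sim\sigma_a^2/n_a$ for each $a$, and $d_e^2\sim Q_e(n)$ for each $e\in\cP$. By \eqref{eq:hom}, the hardest pair $e_t=(i,j)$ therefore satisfies
\[
Q_{e_t}(n)\le(1+o(1))\,Q(n)\le(1+o(1))\,z^*t .
\]
Since $Q_{e_t}(r^*)\ge z^*$, it follows that
\begin{equation}\label{eq:key}
\sum_ap_a\frac{n_a}{r_a^*}
=\frac{n_iv_i/r_i^*+n_jv_j/r_j^*}{v_i+v_j}
=(1+o(1))\,\frac{Q_{e_t}(n)}{Q_{e_t}(r^*)}
\le t+o(t).
\end{equation}
Now put
\[
L(t)=\sum_a\frac{(W_a(t)-tr_a^*)^2}{r_a^*}=\sum_a\frac{W_a(t)^2}{r_a^*}-t^2 .
\]
Expanding the squares and using \eqref{eq:track} and \eqref{eq:key}, we get
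\[
L(t+1)-L(t)=2\Bigl(\sum_ap_a\frac{n_a}{r_a^*}-t\Bigr)+O(1)\le o(t).
\]
Summing over $t$ gives $0\le L(t)\le o(t^2)$. Thus $W(t)/t\to r^*$, and $r(t)\to r^*$ by \eqref{eq:track}.

The sequence $r(t)$ has only one limit, so the optimal vector is unique. It satisfies \eqref{eq:c1} and \eqref{eq:c2} by Theorem~\ref{thm:ratios}. \qed

\end{document}
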